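# An Exactly Optimal Multi-Step Proximity Algorithm for a Class of Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exact minimax error for minimizing $\varphi(x)+\psi(Bx)$, where $\varphi$ and $\psi$ are known convex functions and the matrix $B$, with $\|B\|\le L$, is accessible only through $N$ products with $B$ or $B^\top$. The worst case is taken over all dimensions, and algorithms may be adaptive and randomized. If $\psi$ is $M$-Lipschitz and some minimizer has norm at most $R$, the minimax error in the objective is exactly $LMR/(N+1)$. If $\varphi$ is strongly convex and $\psi^*$ is convex or strongly convex, we find the minimax distance to the minimizer in closed form, for every $N\ge1$, all moduli and every positively weighted bound on a primal-dual solution. This distance is the same as for quadratic functions, so nondifferentiability costs nothing. Both values are attained by one family of explicit multi-step proximity algorithms, which take $L$, the moduli and the bounds as parameters and evaluate one proximity operator per step. We write out the resulting algorithms for the ROF and L1-TV denoising models.

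## 1 Introduction

This paper is concerned with minimizing $\varphi(x)+\psi(Bx)$, where $B$ is a matrix and the convex functions $\varphi$ and $\psi$ may both be nondifferentiable. The Rudin-Osher-Fatemi (ROF) model [17] and the L1-TV model of image denoising have this form. In such models the proximity operators of the two functions are simple, and the difficulty lies in their coupling through $B$.

Li, Shen, Xu and Zhang [12] proposed a class of multi-step proximity algorithms for this problem, expecting that the use of several earlier iterates would speed up the computation. They proved convergence under a matrix condition and identified the primal-dual algorithm of Chambolle and Pock [2] as a special case. Their work raises a basic question. If any amount of memory is allowed, what is the best proximity algorithm, and how good is it?

The optimal orders of convergence are known. The upper bounds of [2] are $O(1/N)$ for the objective in the convex case, $O(1/N)$ for the distance when $\varphi$ is strongly convex, and linear when $\psi^*$ is strongly convex as well. Lower bounds of the same orders are found in [14, 16, 20]. They do not single out an algorithm, and in the linear case they differ from the upper bounds of [2] in the exponent. For the gradient oracle, by contrast, exactly optimal methods are known, both for smooth problems [7, 8, 11, 18] and with a proximal term [10, 19]. There, general convex functions are strictly harder than quadratic ones. To our knowledge, no exactly optimal method was known for two proximable functions coupled by a matrix.

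We give such a method. Let $\|B\|\le L$, and allow $N\ge1$ products with $B$ or $B^\top$. Let $\mu$ and $\nu$ be the moduli of strong convexity of $\varphi$ and $\psi^*$, let $(x_\star,y_\star)$ be a primal-dual solution, and put $\sinh\theta:=\sqrt{\mu\nu}/L$. The following are among the exact values that we obtain.

| Assumptions | Error measure | Minimax error |
|---|---|---|
| $\psi$ is $M$-Lipschitz, $\Vert x_\star\Vert\le R$ | objective | $LMR/(N+1)$ |
| $\mu>0$, $\psi$ is $M$-Lipschitz, $N$ even | distance to $x_\star$ | $LM/(\mu(N+1))$ |
| $\mu,\nu>0$, $\Vert x_\star\Vert\le R$, $N$ odd | distance to $x_\star$ | $R/\cosh((N+1)\theta)$ |
| $\mu,\nu>0$, $\mu\Vert x_\star\Vert^2+\nu\Vert y_\star\Vert^2\le\mu R^2$ | distance to $x_\star$ | $Re^{-N\theta}/\cosh\theta$ |

The last three rows come from one formula, which covers all $\mu>0$, $\nu\ge0$ and all positively weighted bounds on $(x_\star,y_\star)$. The lower bounds hold for randomized algorithms that know $\varphi$ and $\psi$ completely and have unlimited memory. They concern the worst matrix $B$ in high dimension, not a particular matrix.

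The hardest problems for the distance turn out to be linear systems. Thus a proximity algorithm can solve every nonsmooth problem of the class with precisely the guarantee that the best method has for the linear systems in the class. The optimal algorithm combines all earlier iterates, yet carries only two vectors from step to step. A single scalar recurrence determines its parameters, its Lyapunov function and the worst-case matrix.

The paper has eight sections. Section 2 defines the minimax error. Section 3 introduces the algorithm and Section 4 analyzes its convergence. Section 5 constructs the worst-case matrices, and Section 6 proves optimality. Section 7 discusses existing algorithms and two denoising models. Section 8 concludes.

## 2 The Optimization Problem and its Minimax Error

In this section we fix the notation and specify the algorithms among which optimality is claimed.

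We write $\|\cdot\|$ for the Euclidean norm and for the spectral norm. Let $\varphi:\mathbb R^n\to(-\infty,+\infty]$ and $\psi:\mathbb R^m\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and let $B$ be an $m\times n$ matrix. The problem is
$$\min\{F(x):=\varphi(x)+\psi(Bx):x\in\mathbb R^n\}.\tag{1}$$
The proximity operator of $f$ is $\mathrm{prox}_f(z):=\operatorname{argmin}_u\{f(u)+\frac12\|u-z\|^2\}$, and $f^*$ is the conjugate of $f$. We say that $f$ has *modulus* $\mu\ge0$ if $f-\frac\mu2\|\cdot\|^2$ is convex. Throughout, $\varphi$ has modulus $\mu$ and $\psi^*$ has modulus $\nu$. A zero modulus imposes no condition.

We regard $\mathbb R^n$ and $\mathbb R^m$ as orthogonal subspaces of $\mathbb R^n\times\mathbb R^m$. For $v=(x,y)$ we set
$$\Phi(v):=\varphi(x)+\psi^*(y),\qquad Sv:=(B^\top y,-Bx).$$
The matrix $S$ is skew-symmetric, maps each of the two subspaces into the other, and has norm $\|B\|$. A *solution pair* is a vector $v_\star=(x_\star,y_\star)$ such that
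$$0\in\partial\Phi(v_\star)+Sv_\star.\tag{2}$$
These are the fixed points used in [12]. The component $x_\star$ solves (1), and it is unique if $\mu>0$.

Suppose that $\|B\|\le L$. Dividing $\varphi$, $\psi^*$ and $B$ by $L$ divides $F$, $\mu$ and $\nu$ by $L$. It changes neither the solution pairs nor the Lipschitz constant of $\psi$. *We therefore assume $L=1$ until the end of Section 6.*

**Definition 2.1** *An $N$-round algorithm is given $\varphi$ and $\psi$, but not $B$. In each of $N$ rounds it chooses a vector $r\in\mathbb R^n\times\mathbb R^m$ and receives $Sr$. It then outputs $\hat x\in\mathbb R^n$. Its choices are arbitrary measurable functions of the earlier answers and of a random seed.*

This definition places no limit on memory or on the number of proximity operators evaluated. A round even supplies a product with $B$ and a product with $B^\top$. Our algorithm will use only one of the two.

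We consider two classes of triples $(\varphi,\psi,B)$, each with $\|B\|\le1$ and with arbitrary dimensions $n$ and $m$.

- The class $\mathcal D(\mu,\nu,\alpha,\beta)$, where $\mu>0$ and $\nu\ge0$, consists of the triples with moduli $\mu,\nu$ that have a solution pair with $\alpha\|x_\star\|^2+\beta\|y_\star\|^2\le1$. The error is $\|\hat x-x_\star\|$.
- The class $\mathcal O(M,R)$, where $M,R>0$, consists of the triples for which $\psi$ is $M$-Lipschitz and (1) has a solution with $\|x_\star\|\le R$. The error is $F(\hat x)-F(x_\star)$.

For a class $\mathcal C$, the *minimax error* $\mathrm{err}_N(\mathcal C)$ is the infimum, over all $N$-round algorithms, of the supremum over $\mathcal C$ of the expected error. The algorithms may depend on the parameters of the class.

## 3 A Multi-Step Algorithm

We describe in this section an iteration that alternates between the primal and the dual space.

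Let $V_1$ be either $\mathbb R^n$ or $\mathbb R^m$, and let $V_0$ be the other space. For every integer $k$, put $V_k:=V_1$ if $k$ is odd and $V_k:=V_0$ if $k$ is even. Given weights $\alpha,\beta\ge0$, define
$$(f_k,\mu_k,w_k):=\begin{cases}(\varphi,\mu,\alpha),&V_k=\mathbb R^n,\\(\psi^*,\nu,\beta),&V_k=\mathbb R^m.\end{cases}$$
We call the weights *admissible* if $w_0>0$ and $w_1+\mu_1>0$. Positive weights are always admissible.

For admissible weights we define
$$d_0:=\sqrt{w_0},\qquad d_{\pm1}:=\sqrt{w_1+\mu_1^2w_0}\pm\mu_1d_0,\qquad d_k:=d_{k-2}+2\mu_kd_{k-1}\quad(k\ge2).\tag{3}$$
The recurrence also holds for $k=1$. Moreover, $d_{-1}\ge0$, $d_{-1}d_1=w_1$, and $d_k>0$ for $k\ge0$. For $k\ge1$ we set
$$h_k:=d_{k-2}+\mu_kd_{k-1}=d_k-\mu_kd_{k-1}=\tfrac12(d_k+d_{k-2})>0.\tag{4}$$

Let $(x^0,y^0)$ be a starting point, and let $z^{-1}$ and $z^0$ be its components in $V_1$ and $V_0$. For $k\ge1$, the proposed algorithm computes
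$$\begin{cases}u^k:=\operatorname{argmin}\Big\{f_k(u)+\langle Sz^{k-1},u\rangle+\dfrac{d_{k-2}}{2d_{k-1}}\|u-z^{k-2}\|^2:u\in V_k\Big\},\\[2mm]z^k:=u^k+\dfrac{d_{k-2}}{d_k}(u^k-z^{k-2})\ \text{ if }k\ge2,\qquad z^1:=u^1.\end{cases}\tag{5}$$
The minimizer exists and is unique because $h_k>0$. With $\gamma_k:=d_{k-1}/d_{k-2}$ it is
$$u^k=\mathrm{prox}_{\gamma_kf_k}(z^{k-2}-\gamma_kSz^{k-1}).$$
The only exception is $k=1$ with $w_1=0$, where the quadratic term is absent and $f_1$ is strongly convex.

If $z^0=0$, then computing $u^{N+1}$ takes exactly $N$ products with $B$ or $B^\top$. Unrolling the second line of (5) expresses $z^k$ as an affine combination of $u^k,u^{k-2},u^{k-4},\dots$ and, for even $k$, of $z^0$. Hence (5) is a multi-step scheme whose number of steps grows with $k$, although it stores only $z^{k-1}$ and $z^{k-2}$.

To evaluate $h_k$, define $\theta\ge0$ by $\sinh\theta=\sqrt{\mu\nu}$. Put $s_N:=\sinh(N\theta)/\sinh\theta$, with $s_N:=N$ if $\theta=0$, and
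$$H_N:=\begin{cases}\sqrt\alpha\,\cosh\theta\cosh(N\theta)+\mu\sqrt{\beta+\nu^2\alpha}\;s_N,&N\text{ odd},\\[1mm]\sqrt{\alpha+\mu^2\beta}\,\cosh(N\theta)+\mu\sqrt\beta\,\cosh\theta\;s_N,&N\text{ even}.\end{cases}\tag{6}$$

**Lemma 3.1** *For admissible weights the following statements hold.*

*(i) Let $\Lambda_0:=0$ and $\Lambda_k:=\Lambda_{k-1}+2d_{k-1}d_k$. Then $d_k^2=w_k+\mu_k\Lambda_k$ for all $k\ge0$.*

*(ii) If $N\ge0$ and $V_{N+1}=\mathbb R^n$, then $h_{N+1}=H_N$.*

**Proof:** Item (i) is clear for $k=0$. For $k=1$ it follows from $d_1^2=d_1(d_{-1}+2\mu_1d_0)$. For $k\ge2$ it follows by induction from
$$d_k^2-d_{k-2}^2=2\mu_kd_{k-1}(d_k+d_{k-2})=\mu_k(\Lambda_k-\Lambda_{k-2}).$$

For Item (ii), extend (3) and (4) to $k=0$ by setting $d_{-2}:=d_0-2\mu_0d_{-1}$. For $k\ge0$ we then have
$$d_{k+2}-2d_k+d_{k-2}=2\mu_k(d_{k+1}-d_{k-1})=4\mu\nu d_k.$$
Hence $h_{k+2}=2\cosh(2\theta)h_k-h_{k-2}$ for $k\ge2$. Each line of (6) satisfies the same recurrence in steps of two, so it suffices to compare two initial values.

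If $V_0=\mathbb R^n$, then $h_2$ and $h_0$ are $(1+\mu\nu)\sqrt\alpha\pm\mu\sqrt{\beta+\nu^2\alpha}$, which are $H_1$ and $H_{-1}$. If $V_1=\mathbb R^n$, then $h_1=\sqrt{\alpha+\mu^2\beta}=H_0$ and
$$h_3=(1+2\mu\nu)h_1+2\mu(1+\mu\nu)\sqrt\beta=H_2.\qquad\square$$

## 4 Convergence Analysis of the Proposed Algorithm

In this section we derive both upper bounds from one energy identity.

Fix any $v=(x,y)$, not necessarily a solution pair, and let $v_k$ be its component in $V_k$. By (5), there is $g^k\in\partial f_k(u^k)$ with
$$d_{k-2}(u^k-z^{k-2})+d_{k-1}(g^k+Sz^{k-1})=0.$$
Put $\tilde u^k:=u^k-v_k$, $\tilde z^k:=z^k-v_k$ and $\tilde g^k:=g^k+Sv_{k-1}$. The last equation becomes
$$I_k:=d_{k-2}\tilde z^{k-2}-d_{k-1}S\tilde z^{k-1}=h_k\tilde u^k+d_{k-1}(\tilde g^k-\mu_k\tilde u^k).\tag{7}$$
We also define
$$\delta_k:=\langle\tilde u^k,\tilde g^k\rangle-\mu_k\|\tilde u^k\|^2,\qquad\Delta(v):=\alpha\|x-x^0\|^2+\beta\|y-y^0\|^2,$$
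$$E_k:=d_k^2\|\tilde z^k\|^2+d_{k-1}^2\|\tilde z^{k-1}\|^2+2d_kd_{k-1}\langle\tilde z^k,S\tilde z^{k-1}\rangle.$$

**Lemma 4.1** *Suppose that $\|B\|\le1$ and that the weights are admissible. Then*

*(i) $E_1\le\Delta(v)-2d_0d_1\delta_1$;*

*(ii) $E_k=E_{k-1}-4h_kd_{k-1}\delta_k$ for $k\ge2$;*

*(iii) $E_{k-1}\ge h_k^2\|\tilde u^k\|^2+2h_kd_{k-1}\delta_k$ for $k\ge2$.*

**Proof:** We first prove (i). Here $\tilde z^1=\tilde u^1$, and (7) gives
$$\langle\tilde u^1,d_0S\tilde z^0\rangle=d_{-1}\langle\tilde u^1,\tilde z^{-1}\rangle-h_1\|\tilde u^1\|^2-d_0\delta_1.$$
Since $d_1-2h_1=-d_{-1}$ and $d_{-1}d_1=w_1$, substitution into $E_1$ yields
$$E_1=w_0\|\tilde z^0\|^2+w_1\big(2\langle\tilde u^1,\tilde z^{-1}\rangle-\|\tilde u^1\|^2\big)-2d_0d_1\delta_1.$$
The expression in parentheses is at most $\|\tilde z^{-1}\|^2$, which proves (i).

Now let $k\ge2$ and put $\rho_k:=d_{k-1}^2(\|\tilde z^{k-1}\|^2-\|S\tilde z^{k-1}\|^2)\ge0$. Completing the square, and using the skew-symmetry of $S$ in the first identity, we obtain
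$$E_{k-1}=\|I_k\|^2+\rho_k,\qquad E_k=\|d_k\tilde z^k+d_{k-1}S\tilde z^{k-1}\|^2+\rho_k.$$
By (4) and (5), $d_k\tilde z^k=2h_k\tilde u^k-d_{k-2}\tilde z^{k-2}$. The vector in the second identity is therefore $2h_k\tilde u^k-I_k$. Consequently
$$E_{k-1}-E_k=4h_k\langle\tilde u^k,I_k-h_k\tilde u^k\rangle=4h_kd_{k-1}\delta_k$$
by (7), which is (ii). Item (iii) follows from $E_{k-1}\ge\|I_k\|^2$ on expanding the right-hand side of (7). $\square$

We first apply the lemma at a solution pair.

**Theorem 4.2** *Suppose that $\|B\|\le1$, that the weights are admissible and that $v$ is a solution pair. Then the iterates of (5) satisfy*
$$\|u^k-v_k\|\le\frac{\sqrt{\Delta(v)}}{h_k}\qquad\text{for all }k\ge2.$$

**Proof:** By (2), $-Sv_{k-1}\in\partial f_k(v_k)$. Since $f_k$ has modulus $\mu_k$, we have $\delta_k\ge0$ for every $k\ge1$. Lemma 4.1 then gives
$$h_k^2\|\tilde u^k\|^2\le E_{k-1}\le\dots\le E_1\le\Delta(v).\qquad\square$$

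Only monotonicity was used in this proof. The theorem thus remains true when $\partial\varphi$ and $\partial\psi^*$ are replaced by maximal monotone operators with the same moduli, and the proximity operators by resolvents.

We next apply the lemma at an arbitrary point.

**Theorem 4.3** *Suppose that $\|B\|\le1$ and that $\psi$ is $M$-Lipschitz. Let $R>0$, $N\ge1$ and $K:=N+1$. Run (5) with $\mu=\nu=0$, $\alpha=R^{-2}$, $\beta=M^{-2}$, $y^0=0$ and $V_K=\mathbb R^n$. Put $\pi_1:=1$, $\pi_k:=2$ for $2\le k\le K$, and*
$$\hat x:=\frac1K\sum_{1\le k\le K,\ V_k=\mathbb R^n}\pi_ku^k.$$
*Then $F(\hat x)\le F(x)+MR/(N+1)$ for every $x$ with $\|x-x^0\|\le R$.*

**Proof:** In this case $h_k=d_k=\sqrt{w_k}$, so $h_kd_{k-1}=1/(MR)$. For the analysis only, perform one more step and put $\pi_{K+1}:=1$. Combining Items (i) and (ii) of Lemma 4.1 with Item (iii) for $k=K+1$, we get
$$\sum_{k=1}^{K+1}\pi_k\delta_k\le\frac{MR}2\Delta(v)\tag{8}$$
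for every $v$.

The weights $\pi_k$ of the odd indices sum to $K$, and so do those of the even indices. Let $\hat y$ be the weighted average of the iterates in $\mathbb R^m$ with index at most $K+1$. For $v\in\operatorname{dom}\Phi$, convexity gives
$$\delta_k\ge f_k(u^k)-f_k(v_k)+\langle Sv_{k-1},u^k-v_k\rangle.$$
By Jensen's inequality, the left-hand side of (8) is at least $K$ times
$$\big[\varphi(\hat x)+\langle B\hat x,y\rangle-\psi^*(y)\big]-\big[\varphi(x)+\langle Bx,\hat y\rangle-\psi^*(\hat y)\big].$$
The second bracket is at most $F(x)$. Choose $y\in\partial\psi(B\hat x)$. Then the first bracket equals $F(\hat x)$, and $\|y\|\le M$. Hence $\Delta(v)\le2$, and the result follows from (8). $\square$

## 5 Worst-Case Matrices

We construct in this section the matrices used for the lower bounds. We first build a tridiagonal matrix from the sequence (3), and then hide it by a random rotation.

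Fix $N\ge1$, put $K:=N+1$, and let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$.

**Lemma 5.1** *Let $p_1,\dots,p_K$ and $q_0,\dots,q_{K-1}$ be positive, and let $p_0=q_K=0$. Put $a_k:=\sqrt{p_k+q_k}$ for $0\le k\le K$, put $c_k:=\sqrt{q_{k-1}p_k}$ for $1\le k\le K$, and let $c_0=c_{K+1}=0$. Then the skew-symmetric matrix*
$$T:=\sum_{k=1}^K\frac{c_k}{a_{k-1}a_k}\big(e_{k-1}e_k^\top-e_ke_{k-1}^\top\big)$$
*satisfies $\|T\|\le1$ and $(Ta)_k=(c_{k+1}-c_k)/a_k$ for $0\le k\le K$.*

**Proof:** The formula for $Ta$ is immediate. The norm of $T$ is at most that of the symmetric matrix $|T|$ formed by the absolute values of its entries. For $t\in\mathbb R^{K+1}$,
$$|\langle t,|T|t\rangle|\le\sum_{k=1}^K\frac{2\sqrt{q_{k-1}p_k}\,|t_{k-1}t_k|}{a_{k-1}a_k}\le\sum_{k=1}^K\Big(\frac{q_{k-1}t_{k-1}^2}{a_{k-1}^2}+\frac{p_kt_k^2}{a_k^2}\Big)=\|t\|^2.\qquad\square$$

The next lemma shows that the number $h_K$ of Theorem 4.2 also arises from such a matrix.

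**Lemma 5.2** *Suppose that the weights are admissible and that $\mu_K>0$. Then the numbers in Lemma 5.1 can be chosen, continuously in the weights, so that*
$$a_K=1,\qquad\mu_ka_k+(Ta)_k=0\quad(1\le k\le K),\qquad\sum_{k=0}^Kw_ka_k^2=h_K^2.$$

**Proof:** Start with $p_K:=1$ and $q_{K-1}:=\mu_K^2$, so that $a_K=1$ and $c_K=\mu_K$. For $k=K-1,\dots,1$, define successively the positive numbers
$$c_k:=\frac{d_k}{h_k}(c_{k+1}+\mu_kq_k),\qquad p_k:=\frac{d_{k-1}}{d_k}c_k,\qquad q_{k-1}:=\frac{d_k}{d_{k-1}}c_k.$$
They depend continuously on the weights, and $c_k^2=q_{k-1}p_k$ as required. By (4),
$$c_k-\mu_kp_k=\frac{h_k}{d_k}c_k=c_{k+1}+\mu_kq_k.$$
Thus $\mu_ka_k^2=c_k-c_{k+1}$ for $1\le k<K$, and the same holds for $k=K$. By Lemma 5.1, this is the second assertion.

For the third assertion we use Lemma 3.1(i) and sum by parts:
$$\begin{aligned}\sum_{k=0}^Kw_ka_k^2&=\sum_{k=0}^Kd_k^2a_k^2-\sum_{k=1}^K\Lambda_k(c_k-c_{k+1})\\&=\sum_{k=0}^Kd_k^2(p_k+q_k)-2\sum_{k=1}^Kd_{k-1}d_kc_k\\&=\sum_{k=1}^K\big(d_{k-1}\sqrt{q_{k-1}}-d_k\sqrt{p_k}\big)^2.\end{aligned}$$
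The terms with $k<K$ vanish by construction. The last term is $(\mu_Kd_{K-1}-d_K)^2=h_K^2$. $\square$

We now hide a matrix $T$ from Lemma 5.1. Let $D>K^2$ be an integer, let $\mathcal H:=\mathbb R^{K+1}\otimes\mathbb R^D$, and let $\mathcal H_k:=e_k\otimes\mathbb R^D$. We identify $\mathbb R^n$ with the sum of the $\mathcal H_k$ for which $K-k$ is even, and $\mathbb R^m$ with the sum of the others.

Let $\mathcal G$ be the group of orthogonal maps of $\mathcal H$ that preserve $\mathbb R^n$ and $\mathbb R^m$ and fix $\mathcal H_0$ pointwise. For $U\in\mathcal G$, the map
$$S_U:=U(T\otimes I)U^\top$$
is skew-symmetric and maps each of $\mathbb R^n$ and $\mathbb R^m$ into the other. It is therefore the matrix $S$ of Section 2 for some $B_U$ with $\|B_U\|\le1$. Fix a unit vector $\xi\in\mathbb R^D$.

The next lemma says that $N$ rounds reveal almost nothing about $U(e_K\otimes\xi)$. Its proof follows the idea, used in [5], of giving the algorithm extra information while preserving rotational invariance.

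**Lemma 5.3** *Let $U$ be uniformly distributed on $\mathcal G$, and let $\varphi,\psi$ be independent of $U$. Let $\hat x$ be the output of an $N$-round algorithm applied to $(\varphi,\psi,B_U)$. Then there are a $\sigma$-field $\mathcal F$ and an $\mathcal F$-measurable vector $\eta\in\mathbb R^D$ with the following properties.*

*(i) The vectors $\hat x$, $U(e_K\otimes(\xi-\eta))$ and $U(e_k\otimes\xi)$ for $k<K$ are $\mathcal F$-measurable.*

*(ii) Given $\mathcal F$, the distribution of $U(e_K\otimes\eta)$ is symmetric about zero.*

*(iii) $\langle\xi,\eta\rangle=\|\eta\|^2$ and $\mathbb E\|\eta\|\ge1-K^2/(D-K^2)$.*

**Proof:** We construct increasing $\sigma$-fields $\mathcal F_0,\dots,\mathcal F_N$ and $\mathcal F_i$-measurable subspaces $Z_i\subseteq\mathbb R^D$ with $\dim Z_i\le iK$. Put
$$W_i:=\mathcal H_0+\dots+\mathcal H_i+\mathbb R^{K+1}\otimes Z_i,\qquad\text{so that}\qquad W_i^\perp=\operatorname{span}\{e_{i+1},\dots,e_K\}\otimes Z_i^\perp.$$
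Let $\mathcal G_i$ be the subgroup of $\mathcal G$ that fixes $W_i$ pointwise. We maintain two properties.

(a) The seed, the first $i$ answers and the restriction of $U$ to $W_i$ are $\mathcal F_i$-measurable.

(b) Given $\mathcal F_i$, the map $U$ is uniformly distributed on the coset of $\mathcal G_i$ determined by this restriction.

Both hold for $i=0$, with $Z_0:=\{0\}$ and $\mathcal F_0$ generated by the seed.

Suppose that they hold for some $i<N$. The next query $r$ is then $\mathcal F_i$-measurable. Write
$$U^\top r=r'+\zeta,\qquad r'\in W_i,\qquad\zeta=\sum_{k>i}e_k\otimes\zeta_k\in W_i^\perp.$$
By (a), $r'$ is $\mathcal F_i$-measurable. Let $Z':=\operatorname{span}\{\zeta_k:k>i\}\subseteq Z_i^\perp$ and $Z_{i+1}:=Z_i\oplus Z'$.

We obtain $\mathcal F_{i+1}$ by revealing first $\zeta$, which determines $W_{i+1}$, and then the restriction of $U$ to $W_{i+1}$. After the first stage, $U$ is uniform on a coset of the stabilizer of $\zeta$ in $\mathcal G_i$. This stabilizer contains $\mathcal G_{i+1}$, because $\zeta\in W_{i+1}$. After the second stage, $U$ is uniform on a coset of $\mathcal G_{i+1}$. So (b) persists.

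Furthermore, $U^\top r$ lies in $\mathcal H_0+\dots+\mathcal H_i+\mathbb R^{K+1}\otimes Z_{i+1}$. Since $T$ is tridiagonal, $T\otimes I$ maps this space into $W_{i+1}$. The answer $S_Ur$ is thus $\mathcal F_{i+1}$-measurable, and (a) persists.

We next estimate how much of $\xi$ lies in $Z_N$. For any orthogonal map $O$ of $Z_i^\perp$, the map that equals the identity on $W_i$ and $I\otimes O$ on $W_i^\perp$ belongs to $\mathcal G_i$. By (b), the conditional distribution of $Z'$ given $\mathcal F_i$ is therefore invariant under all such $O$. Writing $P$ for orthogonal projections, we deduce that
$$\mathbb E\big[\|P_{Z'}\xi\|^2\,\big|\,\mathcal F_i\big]\le\frac K{\dim Z_i^\perp}\le\frac K{D-K^2}.$$
Summing over $i$ gives $\mathbb E\|P_{Z_N}\xi\|^2\le K^2/(D-K^2)$.

Finally, let $\mathcal F:=\mathcal F_N$ and $\eta:=\xi-P_{Z_N}\xi$. Item (i) follows from (a). We have $W_N^\perp=e_K\otimes Z_N^\perp$, and the reflection that changes the sign on this space belongs to $\mathcal G_N$. So Item (ii) follows from (b). Item (iii) follows from $\|\eta\|\ge\|\eta\|^2=1-\|P_{Z_N}\xi\|^2$. $\square$

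## 6 Optimality of the Proposed Algorithm

We are now in a position to prove the main results. In this section (5) starts from the origin, and $V_1$ is chosen so that $V_{N+1}=\mathbb R^n$.

**Theorem 6.1** *Let $N\ge1$, $\mu>0$, $\nu\ge0$ and $\alpha,\beta>0$. Then*
$$\mathrm{err}_N\big(\mathcal D(\mu,\nu,\alpha,\beta)\big)=\frac1{H_N},$$
*where $H_N$ is given by (6), and $\hat x=u^{N+1}$ attains this value. The minimax error is unchanged if $\varphi$ and $\psi^*$ are restricted to be $\frac\mu2\|\cdot\|^2$ and $\frac\nu2\|\cdot\|^2$ plus linear functions. The same conclusions hold for $\alpha=0<\beta$ when $N$ is even, and for $\beta=0<\alpha$ when $N$ is odd and $\nu>0$.*

**Proof:** In all the stated cases the weights are admissible. The upper bound follows from Theorem 4.2 and Lemma 3.1(ii).

For the lower bound, take $T$ and $a$ from Lemma 5.2, and define
$$b:=\frac{\mu_0a_0+(Ta)_0}{h_K}\,e_0\otimes\xi,\qquad\Phi(v):=\frac\mu2\|x\|^2+\frac\nu2\|y\|^2-\langle b,v\rangle.$$
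This determines $\varphi$ and $\psi$ independently of $U$. Every $U\in\mathcal G$ fixes $b$ and commutes with the map $(x,y)\mapsto(\mu x,\nu y)$. Hence, by Lemma 5.2,
$$v_\star:=h_K^{-1}U(a\otimes\xi)$$
satisfies (2) for the matrix $B_U$, and $\alpha\|x_\star\|^2+\beta\|y_\star\|^2=1$. So $(\varphi,\psi,B_U)$ belongs to the class for every $U$.

Apply Lemma 5.3 to any $N$-round algorithm. Since $a_K=1$, Item (i) shows that
$$\hat x-x_\star=x'-x'',\qquad x'':=h_K^{-1}U(e_K\otimes\eta),$$
where $x'$ is $\mathcal F$-measurable. By Item (ii) and the triangle inequality,
$$\mathbb E\big[\|\hat x-x_\star\|\,\big|\,\mathcal F\big]=\tfrac12\,\mathbb E\big[\|x'-x''\|+\|x'+x''\|\,\big|\,\mathcal F\big]\ge\frac{\|\eta\|}{h_K}.$$
By Item (iii), there is a $U$ for which the expected error is at least $h_K^{-1}\big(1-K^2/(D-K^2)\big)$. Letting $D\to\infty$ completes the proof. $\square$

Apart from the choice of $V_1$, algorithm (5) does not depend on $N$. Thus every primal iterate $u^k$ with $k\ge2$ is optimal for the number of products spent on it.

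The theorem also gives the minimax error under separate bounds on $x_\star$ and $y_\star$.

**Corollary 6.2** *Let $N\ge1$, $\mu>0$, $\nu\ge0$ and $R_1,R_2>0$. Replace the weighted bound in the definition of $\mathcal D$ by $\|x_\star\|\le R_1$ and $\|y_\star\|\le R_2$. The minimax error is then $\inf_{0<t<1}1/H_N(t)$, where $H_N(t)$ is (6) with $\alpha=t/R_1^2$ and $\beta=(1-t)/R_2^2$.*

**Proof:** For every $t$ the new class is contained in the corresponding class $\mathcal D$. This gives the upper bound.

For the problems in the preceding proof, put $A_1(t):=\|x_\star\|^2/R_1^2$ and $A_2(t):=\|y_\star\|^2/R_2^2$. These functions are continuous, do not depend on $U$ or $D$, and satisfy $tA_1+(1-t)A_2=1$. Let $A:=\max\{A_1,A_2\}$. Dividing $b$ by $\sqrt{A(t)}$ places the problems in the new class, so the minimax error is at least $1/\big(H_N(t)\sqrt{A(t)}\big)$.

It remains to show that $\inf_tA(t)\le1$. If $A_1(t)=A_2(t)$ for some $t$, then $A(t)=1$. Otherwise, by continuity, either $A=A_1\le1/t$ on all of $(0,1)$, or $A=A_2\le1/(1-t)$ on all of $(0,1)$. In both cases the infimum is at most $1$. $\square$

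**Corollary 6.3** *The minimax distance to $x_\star$, over triples with $\|B\|\le1$, has the following values.*

*(i) It is $M/(\mu(N+1))$ if $\mu>0$, $\psi$ is $M$-Lipschitz and $N\ge2$ is even.*

*(ii) It is $R/\cosh((N+1)\theta)$ if $\mu,\nu>0$, $\|x_\star\|\le R$ and $N$ is odd.*

*(iii) It is $Re^{-N\theta}/\cosh\theta$ if $\mu,\nu>0$, $\mu\|x_\star\|^2+\nu\|y_\star\|^2\le\mu R^2$ and $N\ge1$.*

**Proof:** In each case $\varphi$ is strongly convex and $\psi$ is finite everywhere, so a solution pair exists. Items (ii) and (iii) follow from Theorem 6.1 with $\alpha=R^{-2}$, and with $\beta=0$ and $\beta=\nu/(\mu R^2)$, respectively.

For Item (i), take $\nu=\alpha=0$ and $\beta=M^{-2}$, so that $H_N=\mu(N+1)/M$. The upper bound applies because $y_\star\in\partial\psi(Bx_\star)$ has norm at most $M$. For the lower bound, add to $\psi^*$ in the proof of Theorem 6.1 the indicator function of the ball of radius $M$. This makes $\psi$ an $M$-Lipschitz function, and $v_\star$ is still a solution pair. $\square$

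We close this section with the case in which neither function is assumed to be smooth or strongly convex.

**Theorem 6.4** *For all $N\ge1$ and $M,R>0$,*
$$\mathrm{err}_N\big(\mathcal O(M,R)\big)=\frac{MR}{N+1},$$
*and the output $\hat x$ of Theorem 4.3 attains this value.*

**Proof:** Only the lower bound remains to be proved. Apply Lemma 5.1 with $p_1=\dots=p_K=q_0=\dots=q_{K-1}=1$. Then
$$a=(1,\sqrt2,\dots,\sqrt2,1),\qquad Ta=e_0-e_K.$$
Split $a=a'+a''$, where $a'$ retains the coordinates with $K-k$ even. Both parts have norm $\sqrt K$. If $K$ is odd, then $Ta'=e_0$ and $Ta''=-e_K$. If $K$ is even, then $Ta'=0$ and $Ta''=e_0-e_K$.

Put $x_\star:=(R/\sqrt K)\,U(a'\otimes\xi)$, which has norm $R$. The vector $b:=B_Ux_\star$ lies in $\mathcal H_0$ and does not depend on $U$. Let $\psi:=M\|\cdot-b\|$. If $K$ is odd, let $\varphi:=0$. If $K$ is even, let $\varphi$ be the indicator function of the set of $x$ whose component in $\mathcal H_0$ is $(R/\sqrt K)\,e_0\otimes\xi$. These functions do not depend on $U$, and $F(x_\star)=0=\min F$.

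Apply Lemma 5.3. We may assume that $\varphi(\hat x)=0$ almost surely, since otherwise the expected error is infinite. Then $F(\hat x)=M\|S_U(\hat x-x_\star)\|$, and for even $K$ the vector $\hat x-x_\star$ is orthogonal to $\mathcal H_0$.

We test against $-U(a''\otimes\eta)$, whose norm is $\sqrt K\|\eta\|$. By the skew-symmetry of $S_U$ and the formulas for $Ta''$,
$$\begin{aligned}\frac{\sqrt K\|\eta\|}MF(\hat x)&\ge\big\langle\hat x-x_\star,\,U(Ta''\otimes\eta)\big\rangle\\&=\big\langle x_\star-\hat x,\,U(e_K\otimes\eta)\big\rangle\\&=\frac R{\sqrt K}\|\eta\|^2-\big\langle\hat x,\,U(e_K\otimes\eta)\big\rangle.\end{aligned}$$
The last inner product has conditional mean zero given $\mathcal F$. Hence $\mathbb E[F(\hat x)\mid\mathcal F]\ge MR\|\eta\|/K$. We take expectations, use Item (iii) of Lemma 5.3 and let $D\to\infty$. $\square$

Undoing the normalization $L=1$ in Theorem 6.4 and Corollary 6.3 gives the table in the introduction.

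## 7 Relations with Existing Algorithms and Denoising Models

In this section we return to a general bound $\|B\|\le L$, compare (5) with earlier methods, and specialize it to total variation denoising.

### 7.1 Primal-Dual and Multi-Step Algorithms

Let $\mu,\nu>0$ and choose weights with $\alpha/\beta=\mu/\nu$. Then $d_k$ is proportional to $\sqrt{\mu_k}\,e^{k\theta}$, and (5) is stationary after its first step:
$$\begin{aligned}x^{j+1}&=\mathrm{prox}_{\tau\varphi}(\bar x^j-\tau B^\top\bar y^j),&\bar x^{j+1}&=x^{j+1}+e^{-2\theta}(x^{j+1}-\bar x^j),\\y^{j+1}&=\mathrm{prox}_{\sigma\psi^*}(\bar y^j+\sigma B\bar x^{j+1}),&\bar y^{j+1}&=y^{j+1}+e^{-2\theta}(y^{j+1}-\bar y^j).\end{aligned}$$
Here $\tau=e^\theta\sqrt{\nu/\mu}/L$ and $\sigma=e^\theta\sqrt{\mu/\nu}/L$. The two-step algorithms of [12] also extrapolate in both variables, but they do so from the previous output of the proximity operator. The scheme above extrapolates from the previous extrapolated point.

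The lower bounds of Section 6 apply to every scheme of [12] that accesses $B$ only through products, whatever its number of steps. They do not apply to methods that solve subproblems involving $B$, such as the exact split Bregman iteration.

In each of its three regimes, the bounds of [2] require about twice as many products as ours (in the linear regime, for small $\theta$). For $\mu=\nu=0$, and apart from its first step, (5) is the limiting case of the over-relaxed primal-dual algorithm of Condat [6] and of Chambolle and Pock [3]. The bound in [3] contains a cross term in the initial error, which can double it. Lemma 4.1(i) removes this term.

### 7.2 Reflection Methods and Optimal Methods

The reflections in (5) go back to the Peaceman-Rachford splitting [13]. The relation between Douglas-Rachford splitting and primal-dual methods is explained in [15]. Briceño-Arias and Roldán [1] improve the linear rate of Peaceman-Rachford splitting by shifting quadratic terms between the two functions.

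The closest earlier result that we know is due to Chari, Jang, Ryu and Açıkmeşe [4]. For $B=I$ and $\nu=0$, they give an accelerated Douglas-Rachford method with variable steps whose leading constant is optimal. Theorem 6.1 concerns a general matrix and all $\nu\ge0$, and its bounds agree for every $N$. Because $B$ is known in [4], the two oracle models are different.

For linear equations, Chebyshev lower bounds against deterministic algorithms are due to Nemirovsky [14]. The problem used in Theorem 6.4 for even $N$ is of his type. The factor $e^{-N\theta}/\cosh\theta$ in Corollary 6.3(iii) is the value of a complex Chebyshev problem solved by Freund and Ruscheweyh [9]. Section 4 shows that these values from linear algebra are attained for arbitrary convex functions.

This is in contrast with gradient methods. If $\nu>0$, then $\psi\circ B$ has an $(L^2/\nu)$-Lipschitz gradient. Put $q:=\mu/(\mu+L^2/\nu)$. Over general smooth terms, the optimal asymptotic contraction factor for the distance is $1-\sqrt q$ per gradient [8, 18, 19]. Algorithm (5), which uses the proximity operator of $\psi^*$, achieves
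$$e^{-2\theta}=\frac{1-\sqrt q}{1+\sqrt q}$$
per pair of products.

### 7.3 The ROF and L1-TV Models

Let $x_\circ\in[0,1]^n$ be a noisy image, and let $\psi(Bx)$ be the isotropic total variation as in [12, Section 9]. Then $L=\sqrt8$ is a valid bound, $\psi$ is $\sqrt n$-Lipschitz, and $\mathrm{prox}_{\sigma\psi^*}$ is the projection $P$ onto a product of $n$ unit discs.

For the ROF model, $\varphi=\frac\lambda2\|\cdot-x_\circ\|^2$. With $\alpha=0$ and $V_1=\mathbb R^n$, algorithm (5) starts from $\bar x^0=x_\circ$ and $\bar y^0=0$, and for $j\ge1$ it reads
$$\begin{aligned}y^j&=P\Big(\bar y^{j-1}+\frac{j\lambda}4B\bar x^{j-1}\Big),&\bar y^j&=2y^j-\bar y^{j-1},\\x^j&=\frac{2j\,\bar x^{j-1}+x_\circ-\lambda^{-1}B^\top\bar y^j}{2j+1},&\bar x^j&=x^j+\frac j{j+1}(x^j-\bar x^{j-1}).\end{aligned}$$
There is no parameter to tune. By Theorem 4.2,
$$\frac{\|x^j-x_\star\|}{\sqrt n}\le\frac{\sqrt8}{\lambda(2j+1)}.$$

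For the L1-TV model, $\varphi=\lambda\|\cdot-x_\circ\|_1$. Truncation to $[0,1]$ increases neither term of the objective, so some solution lies in $[0,1]^n$. Take for $x^0$ the constant image $\frac12$, for which $Bx^0=0$, and put $R=\sqrt n/2$. Theorem 4.3 shows that after $N$ products
$$\frac{F(\hat x)-\min F}n\le\frac{\sqrt2}{N+1}$$
for every image and every $\lambda>0$. We do not claim that these two bounds are optimal for the particular difference matrix $B$.

## 8 Conclusions

We have found exactly optimal algorithms for problem (1) when $B$ is accessed through products and the dimension is unrestricted. Optimality holds for the objective value when $\psi$ is Lipschitz, and for the distance to the solution when $\varphi$ is strongly convex. In both cases the optimal method is a multi-step proximity algorithm with a state of two vectors. Neither additional memory nor randomization can improve its worst-case guarantee.

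Two questions are not settled here. One is the exact minimax error in the objective when $\varphi$ or $\psi^*$ is strongly convex. The other is the minimax error for a fixed structured matrix, such as the difference matrix of an image.
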